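# Higher-order cover cuts from a fixed pairing of the variables: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sherali and Glover derived higher-order cover cuts from a 0–1 knapsack constraint with two-sided integer bounds on the sum of all variables and on the sums over the blocks of a partition. Their central result is that, for a feasible system with $n$ sorted coefficients, the best right-hand side of a cut with support $J$ can be computed in $O(n|J|)$ time and equals the rounded-up value of a linear program. We give a short, self-contained proof. Whether a greedy rule selects an item depends only on the set of items ahead of it. By counting, this pairs up variables, and sorting the pairs produces the cut. The proof uses no network flow theory and no exchange axiom. It also yields the original parametric update, with a feasibility condition that we show cannot be omitted. A further observation lowers the running time, under the same assumptions, to $O(n)$.

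*Keywords:* 0–1 integer programming; Cover inequalities; Cardinality constraints; Greedy algorithm; Parametric optimization

## 1. Introduction

Cover inequalities for the knapsack polytope go back to Balas [1], Hammer et al. [12], and Wolsey [16]. Glover and Sherali [8] strengthened them using a bound on the sum of the variables. Sherali and Glover [14] then treated the system

$$ax\equiv\sum_{j\in N}a_jx_j\ge a_0, \tag{1a}$$

$$\ell\le x(N)\le u, \tag{1b}$$

$$\ell_i\le x(N_i)\le u_i,\quad \forall i\in M. \tag{1c}$$

Here $x(A)\equiv\sum_{j\in A}x_j$, and the nonempty *blocks* $N_i$, $i\in M$, partition the set of *items* $N\equiv\{1,\dots,n\}$. The coefficients are real numbers of any sign, given in the order $a_1\ge\dots\ge a_n$. The bounds are integers with $0\le\ell\le u\le n$ and $0\le\ell_i\le u_i\le|N_i|$. Let

$$P\equiv\{x\in[0,1]^N:\text{(1b), (1c)}\},\qquad \bar X\equiv\{x\in P: ax\ge a_0\},\qquad X\equiv\bar X\cap\{0,1\}^N,$$

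and assume, as in [14], that $X\ne\emptyset$. For a nonempty $J\subseteq N$, with complement $NJ\equiv N-J$, the *higher-order cover* (HOC) *inequality* is

$$x(J)\ge p,\qquad\text{where } p\equiv\min\{x(J):x\in X\}. \tag{2}$$

By the main theorem of [14] we mean its solution of (2), which is spread over Propositions 1 and 3–5 there. It says that $p$ and a minimizer can be found with $O(n|J|)$ arithmetic operations and comparisons, and that $p$ is the rounded-up value of the LP relaxation. It also says that the optima of an associated parametric problem follow one another by single exchanges, starting from an explicit parameter value. Proposition 4 below proves all of this. One correction is needed: the exchange rule printed in [14] can violate a lower bound in (1c), and must be restricted to feasible exchanges (see Remark 1 and Example 2).

The proof in [14] combines a network flow reformulation, two initialization procedures, and a case analysis of the update. The closest other work concerns optimal matroid bases with a prescribed number of elements in a given set, studied by Gabow and Tarjan [7] and Gusfield [11], and later by Gorski et al. [9]. Takazawa [15], Oki and Shioura [13], and Fukuda et al. [6] treat the more general setting of discrete convex functions.

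The route through that theory starts by verifying a simultaneous exchange axiom for (1b) and (1c). One then compares two optima at minimum distance to justify the update [6, Proposition 3.5], and applies the axiom again to show that the gains are monotone [6, Proposition 3.6]. An initial optimum and, for the LP statement, an integrality theorem are needed in addition. Our proof keeps only the greedy rule that supplies the initial optimum. A counting argument and a choice of weights replace the other steps.

Several of the underlying ideas are not ours. Proposition 1 is a special case of Edmonds' greedy theorem [4], and Proposition 3 uses a Lagrange multiplier in the manner of Everett [5]. The idea of describing all parametric optima by one family of swaps comes from [7,11]. The pairing in Proposition 2 can also be viewed as a Jordan–Hölder correspondence between two chains (see Grätzer and Nation [10]). Our contribution is to obtain this pairing directly for (1), and to derive the whole theorem from it. Sections 2 and 3 rely on no cited result.

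Section 2 presents the greedy rule, and Section 3 proves the theorem. Section 4, which the proof does not need, discusses implementation. Section 5 gives two examples, and Section 6 concludes.

## 2. Pre-processing and a selection rule

We first turn (1b) into an equation. Add a block of $u-\ell$ slack items, outside $J$, with zero coefficients and block bounds $0$ and $u-\ell$. Replace (1b) by $x(N)=u$. The old points of $P$ are exactly the projections of the new ones, and the same holds for binary points. The values $ax$ and $x(J)$ are unchanged, $n$ at most doubles, and the sorted numbering is restored in $O(n)$ time. We therefore work with $x(N)=u$ in all proofs.

A *list* $L$ is an ordering of $N$. In each block $N_i$, call the first $\ell_i$ items in this ordering *required*, and the next $u_i-\ell_i$ items *optional*. Put $c\equiv u-\sum_i\ell_i$.

**Selection rule.** Select all required items and the first $c$ optional items of $L$.

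Since $P\neq\emptyset$, we have $\sum_i\ell_i\le u\le\sum_iu_i$, so the rule selects exactly $u$ items. Their incidence vector $s(L)$ lies in $P$ and is found by one scan of $L$.

**Proposition 1.** *If the weights $w_j$ are nonincreasing along $L$, then $s(L)$ maximizes $wx$ over $P$.*

**Proof.** Write $s=s(L)$. As $x(N)$ is constant on $P$, we may shift all weights by a constant so that the selected optional items have $w_j\ge0$ and the other optional items have $w_j\le0$.

Fix a block $N_i$. Its selected items precede its other items, so some $\mu$ satisfies $w_j\ge\mu$ on the former and $w_j\le\mu$ on the latter. Take such a $\mu$ nearest to zero. If $\mu>0$, the first unselected item of the block has positive weight and hence is not optional, so $s(N_i)=u_i$. If $\mu<0$, the last selected item of the block has negative weight and hence is required, so $s(N_i)=\ell_i$. Thus, for every $x\in P$,

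$$\sum_{j\in N_i}w_j(x_j-s_j)\le\mu\,\bigl(x(N_i)-s(N_i)\bigr)\le0 .$$

Summing over the blocks completes the proof. □

The rule can be read one item at a time. If $A$ is the set of items ahead of $j\in N_i$, then $j$ is selected exactly when either $|A\cap N_i|<\ell_i$, or both $|A\cap N_i|<u_i$ and $A$ contains fewer than $c$ optional items. The number of optional items in $A$ is $\sum_h\max\{0,\min\{|A\cap N_h|,u_h\}-\ell_h\}$. This gives the following property.

**(S)** *Whether a given item is selected depends only on the set of items ahead of it. A selected item stays selected if that set shrinks.*

## 3. Pairing procedure for generating HOC inequalities

Call a list a *merge* if the items of $J$ appear in increasing index order, and so do those of $NJ$. For $0\le r\le|J|$, let $L_r$ be the merge consisting of the first $r$ items of $J$, then all of $NJ$, then the rest of $J$. Put

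$$x^0\equiv s(L_0),\qquad p_0\equiv x^0(J),$$

and let $e_j$ denote the $j$th unit vector.

**Proposition 2.** *There is a set $\Pi\subseteq J\times NJ$ of disjoint pairs such that, for every merge $L$,*

$$s(L)=x^0+\sum_{(j,k)\in\Pi:\ j\text{ precedes }k\text{ in }L}(e_j-e_k). \tag{3}$$

**Proof.** Suppose that, in a merge, $j\in J$ stands directly behind $k\in NJ$ and then passes it. By (S), $j$ can only enter the selection, $k$ can only leave it, and no other item is affected. The selection always has $u$ items, so either nothing changes or $j$ replaces $k$.

The items ahead of both $j$ and $k$ are the items of $J$ smaller than $j$ and the items of $NJ$ smaller than $k$. Hence, by (S), the outcome depends on $(j,k)$ alone. Let $\Pi$ consist of the pairs for which $j$ replaces $k$.

Any merge $L$ is reached from $L_0$ by advancing the items of $J$, smallest first, one position at a time. In this process $j$ passes $k$ once if $j$ precedes $k$ in $L$, and never otherwise. This gives (3). For $L=L_{|J|}$, every pair of $\Pi$ occurs in (3). Since $s(L)$ and $x^0$ are binary, the pairs are disjoint. □

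The *gain* of a pair $(j,k)\in\Pi$ is $a_j-a_k$. Number the pairs of positive gain as $(j_1,k_1),\dots,(j_\tau,k_\tau)$, so that their gains satisfy $g_1\ge\dots\ge g_\tau>0$, breaking ties by increasing $j$. Put $g_{\tau+1}\equiv0$ and $j_{\tau+1}\equiv0$, and define

$$x^t\equiv x^0+\sum_{r=1}^t(e_{j_r}-e_{k_r}),\qquad 0\le t\le\tau. \tag{4}$$

Thus $x^t(J)=p_0+t$ and $ax^t=ax^0+g_1+\dots+g_t$.

**Proposition 3.** *For $0\le t\le\tau$, the vector $x^t$ is a binary point of $P$, and*

$$ax-ax^t\le g_{t+1}\,\bigl(x(J)-p_0-t\bigr),\qquad\forall x\in P. \tag{5}$$

**Proof.** Let $w_j=a_j-g_{t+1}$ on $J$, and $w_k=a_k$ on $NJ$. List the items by nonincreasing weight. Among items of equal weight, put first those of $J$ smaller than $j_{t+1}$, then those of $NJ$, then the remaining ones of $J$, each group in increasing index order.

This list $L$ is a merge. In it, $j\in J$ precedes $k\in NJ$ exactly when $a_j-a_k>g_{t+1}$, or $a_j-a_k=g_{t+1}$ and $j<j_{t+1}$. The pairs of $\Pi$ with this property are precisely the first $t$ pairs, so $s(L)=x^t$ by (3). Proposition 1 now gives $wx\le wx^t$, which is (5). □

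These facts lead to the following routine.

**Routine PAIR($J$).**

*Initialization.* Compute $s(L_0),\dots,s(L_{|J|})$. By (3), the nonzero differences $s(L_r)-s(L_{r-1})$ are exactly the vectors $e_j-e_k$ with $(j,k)\in\Pi$.

*Step 1.* Sort the pairs of positive gain as above.

*Step 2.* Find the least $t$ with $ax^0+g_1+\dots+g_t\ge a_0$. Output $p_0+t$ and $x^t$.

To state the theorem in full, consider for integer $b$ the parametric problem

$$\mathrm F(b):\quad\text{Maximize }\{ax: x\in P,\ x(J)\le b,\ x\text{ binary}\}.$$

An *exchange* at a binary point of $P$ raises one variable of $J$ from 0 to 1, and lowers at most one variable of $NJ$ from 1 to 0. It is *feasible* if the result lies in $P$, and its *gain* is the change in $ax$.

**Proposition 4 (main theorem).** *Under the assumptions of Section 1, the following hold for the original system (1) and every nonempty $J\subseteq N$.*

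*(a) PAIR($J$) outputs $p$ and a minimizer for (2) in $O(n|J|)$ time.*

*(b) $p=\lceil\min\{x(J):x\in\bar X\}\rceil$.*

*(c) $\mathrm F(b)$ is feasible exactly when $b\ge p_0$, and then it has the same optimal value as its LP relaxation. Moreover, $p_0=\max\{\hat p_0,\ell-Q\}$, where*

$$\hat p_0\equiv\sum_{i\in M}\max\{0,\ell_i-|N_i-J|\},\qquad Q\equiv\sum_{i\in M}\min\{|N_i-J|,u_i\}.$$

*(d) If $\hat x$ is any optimum of $\mathrm F(b)$ and $a\hat x<a_0$, then $\hat x$ admits a feasible exchange of positive gain. Every feasible exchange of maximum gain yields an optimum of $\mathrm F(b+1)$.*

**Proof.** (a) and (b). Proposition 1, applied to $L_0$ with weights $0$ on $NJ$ and $-1$ on $J$, shows that $x(J)\ge p_0$ on $P$. By (5) with $t=\tau$, the point $x^\tau$ maximizes $ax$ over $P$. As $X\ne\emptyset$, Step 2 therefore stops at some $t^*$, and $x^{t^*}\in X$. Every $x\in\bar X$ satisfies

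$$x(J)>p_0+t^*-1 .$$

Indeed, this is clear if $t^*=0$. Otherwise it follows from (5) with $t=t^*-1$, whose left-hand side is positive. Since $x^{t^*}(J)=p_0+t^*$, both $p$ and the rounded-up LP value equal $p_0+t^*$. The routine makes $|J|+1$ scans and sorts at most $|J|$ pairs, which takes $O(n|J|)$ time.

(c) We have seen that $x^0$ minimizes $x(J)$ over $P$. By (5), $x^t$ solves both $\mathrm F(p_0+t)$ and its relaxation, and $x^\tau$ does so for every $b\ge p_0+\tau$.

In $L_0$, exactly $\hat p_0$ items of $J$ are required. Exactly $Q+u-\ell$ items of $NJ$, slacks included, are required or optional. As $u$ items are selected, $p_0\ge\hat p_0$ and $p_0\ge\ell-Q$. The first bound is tight if no optional item of $J$ is selected. Otherwise all optional items of $NJ$ are selected, and the second is tight.

(d) Extend $\hat x$ by binary slack values, and put $t=b-p_0$. Since $a\hat x<a_0\le ax^\tau$, we have $t<\tau$, so $\mathrm F(b+1)$ has a larger value than $\mathrm F(b)$. Any feasible exchange gives a point feasible to $\mathrm F(b+1)$. It therefore suffices to find one exchange that reaches an optimum.

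We break ties in favor of $\hat x$. Replace $a$ by $a+\varepsilon\hat x$, with $\varepsilon>0$ small enough to preserve all strict comparisons between the values of binary points, and renumber the items. All binary points of $P$ have $u$ ones, so $\hat x$ is now the unique optimum of $\mathrm F(b)$, while $\mathrm F(b+1)$ still has a larger value. Proposition 3 does not involve $a_0$ and applies to the new coefficients. For these we thus have $t<\tau$ and $x^t=\hat x$. The point $x^{t+1}$ is one exchange away. It solves $\mathrm F(b+1)$ for the new coefficients, and hence for the old ones. If the lowered variable is a slack, the exchange lowers no original variable. □

## 4. Implementation

**Remark 1.** Part (d) justifies the stage-wise routine CUT($J$) of [14], once its exchanges are required to be feasible. At a binary point $\hat x$ of the original $P$, put $q_i=\hat x(N_i)$. An unselected $j\in J\cap N_i$ can enter in three ways:

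- in place of a selected item of $NJ\cap N_i$;
- if $q_i<u_i$, in place of a selected item of $NJ$ in a block with $q_h>\ell_h$;
- if $q_i<u_i$ and $\hat x(N)<u$, with no item leaving.

It suffices to examine the best entering item of each block and the cheapest leaving item of each kind. Each of the at most $|J|$ stages therefore takes $O(n)$ time.

Formulas (14b) and (14d) of [14] omit the condition $q_h>\ell_h$, and so maximize the gain over a larger set of exchanges. By (d), Proposition 4 of [14] holds as printed whenever the exchange it picks is feasible, in particular when all $\ell_i=0$. Example 2 shows that it can fail otherwise. □

The pairing also permits a faster implementation. Here we use one outside result: the median of $r$ elements of a totally ordered set can be found in $O(r)$ time [3]. We apply it as Balas and Zemel [2] do for the continuous knapsack problem.

**Proposition 5.** *Under the assumptions of Section 1, including sorted coefficients, the output of PAIR($J$) can be computed in $O(n)$ time.*

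**Proof.** We work with $x(N)=u$ and process the items of $J$ in increasing order. Let $S$ be the selection for $L_{r-1}$, let $q_h=|S\cap N_h|$, and let $j\in N_i$ be the $r$th item of $J$. If $j\in S$, then $j$ is unpaired. Otherwise, call $k\in S\cap NJ$ *removable* if replacing it by $j$ is feasible. This means that either $k\in N_i$, or $q_i<u_i$ and the block $N_h$ of $k$ has $q_h>\ell_h$.

By (3), the selection for $L_r$ is either $S$ or the result of one such replacement. Apply Proposition 1 with weights strictly decreasing along $L_r$, where $j$ precedes all of $NJ$. It follows that $j$ is paired exactly when a removable item exists, and that its partner is then the removable item of largest index.

Keep the largest index of $S\cap NJ$ in each block. Keep also the largest index $z$ of $S\cap NJ$ over the blocks with $q_h>\ell_h$, using $0$ for the maximum of an empty set. These indices determine the partner in constant time.

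The block indices never increase, since $S\cap NJ$ only shrinks. Nor does $z$ increase. Indeed, the only count that can rise is $q_i$, and it rises only if the partner lies outside $N_i$. The partner is then $z$, which must exceed every index in $S\cap NJ\cap N_i$. Hence one backward scan of each block, and one of $N$, maintain all these indices. This gives $\Pi$ in $O(n)$ time.

It remains to find the shortest initial segment of the pairs of positive gain, in the order of Step 1, whose gains total at least $D=a_0-ax^0$. It is empty if $D\le0$. Otherwise, split the candidates at their median. If the gains of the first half reach $D$, discard the second half. If not, accept the first half, subtract its gains from $D$, and continue with the second half. When one candidate remains, accept it. The number of candidates decreases geometrically, so this takes $O(|J|)$ time. □

## 5. Illustrative examples

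**Example 1.** Take the instance of [14, Section 6], with

$$a=(13,12,9,7,5,4,3,2,2,2),\qquad a_0=25,$$

$$1\le x(N)\le3,\qquad 0\le x(\{1,\dots,5\})\le3,\qquad 1\le x(\{6,\dots,10\})\le3.$$

Let $J=\{1,2,6,7\}$. The selections for $L_0,\dots,L_4$ are

$$\{3,4,8\},\quad\{1,3,8\},\quad\{1,2,8\},\quad\{1,2,6\},\quad\{1,2,6\}.$$

Thus $p_0=0$ and $ax^0=18$. The pairs are $(1,4)$, $(2,3)$, and $(6,8)$, with gains $6$, $3$, and $2$. Two gains are needed to reach $25$, so the HOC inequality is

$$x_1+x_2+x_6+x_7\ge2,$$

in agreement with (29c) of [14]. Inequality (5) with $t=1$ certifies the cut, since it gives $x(J)\ge4/3$ on $\bar X$.

**Example 2.** Let $a=(3,3,3,2,2,2,1,1)$, $a_0=9$, and $J=\{1,2,3\}$, with

$$x(N)=4,\qquad 0\le x(\{1,\dots,6\})\le4,\qquad x_7+x_8=1.$$

These data meet the standing assumptions of [14]. No variable is constant on $X$, so the pre-processing of that paper fixes none. Every point of $P$ has $ax=7+x(J)$, and hence $p=2$.

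The set $\{4,5,6,7\}$ solves $\mathrm F(0)$. From it, the printed rule (14) of [14] replaces item 7 by item 1, reaches the value $9$, and reports $p=1$. The resulting point violates $x_7+x_8=1$. Thus the feasibility condition in Proposition 4(d) cannot be dropped.

## 6. Conclusions

For a fixed support $J$, the bounds (1b) and (1c) affect the HOC inequality only through a starting point and a set of disjoint pairs. The right-hand side is then obtained as for an ordinary knapsack constraint, by adding the largest gains until $a_0$ is reached. The single inequality (5) gives the correctness of this procedure, the LP rounding property, and the parametric optima. We have not revisited the dominance, separation, and lifting procedures of [14]. Their subproblems of the form (2) can be solved by the routine given here.

## References

[1] E. Balas, Facets of the knapsack polytope, Mathematical Programming 8 (1975) 146–164.

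[2] E. Balas, E. Zemel, An algorithm for large zero–one knapsack problems, Operations Research 28 (1980) 1130–1154.

[3] M. Blum, R.W. Floyd, V. Pratt, R.L. Rivest, R.E. Tarjan, Time bounds for selection, Journal of Computer and System Sciences 7 (1973) 448–461.

[4] J. Edmonds, Matroids and the greedy algorithm, Mathematical Programming 1 (1971) 127–136.

[5] H. Everett III, Generalized Lagrange multiplier method for solving problems of optimum allocation of resources, Operations Research 11 (1963) 399–417.

[6] E.H. Fukuda, S. Iwata, I. Nakagawa, Biobjective optimization with M-convex functions, arXiv:2507.23423, version of February 2026.

[7] H.N. Gabow, R.E. Tarjan, Efficient algorithms for a family of matroid intersection problems, Journal of Algorithms 5 (1984) 80–131.

[8] F. Glover, H.D. Sherali, Second-order cover inequalities, Mathematical Programming 114 (2008) 207–234.

[9] J. Gorski, K. Klamroth, J. Sudhoff, Biobjective optimization problems on matroids with binary costs, arXiv:2108.00709, 2021.

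[10] G. Grätzer, J.B. Nation, A new look at the Jordan–Hölder theorem for semimodular lattices, Algebra Universalis 64 (2010) 309–311.

[11] D. Gusfield, Matroid optimization with the interleaving of two ordered sets, Discrete Applied Mathematics 8 (1984) 41–50.

[12] P.L. Hammer, E.L. Johnson, U.N. Peled, Facets of regular 0–1 polytopes, Mathematical Programming 8 (1975) 179–206.

[13] T. Oki, A. Shioura, Steepest descent algorithm for M-convex function minimization using long step length, arXiv:2503.01110, 2025.

[14] H.D. Sherali, F. Glover, Higher-order cover cuts from zero–one knapsack constraints augmented by two-sided bounding inequalities, Discrete Optimization 5 (2008) 270–289.

[15] K. Takazawa, An efficient algorithm for minimizing M-convex functions under a color-induced budget constraint, Operations Research Letters 51 (2023) 128–132.

[16] L.A. Wolsey, Faces for a linear inequality in 0–1 variables, Mathematical Programming 8 (1975) 165–178.
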